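\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Transition layers, pseudo-equilibria and convergence to equilibrium in the NNLIF model with large delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'aceres, Ca\~nizo and Ramos-Lora proved that bounded solutions of the nonlinear noisy leaky integrate and fire (NNLIF) model, with weak connectivity $b$ and large delay $d$, converge to equilibrium when a scalar sequence of firing rates does. They conjectured that convergence of this sequence is enough for every $b$. We show that it is not. For their reset and firing potentials $V_R=1$, $V_F=2$, the conjecture fails for every $b>1$ which admits an equilibrium. We then give a necessary and sufficient condition, valid for all $V_R<V_F$ and $b\ne0$ at any equilibrium whose gain $G$, an explicit number, is less than $1$. A solution converges like $\theta^{t/d}$, uniformly for large $d$, if and only if the transition layers between its pseudo-equilibria converge uniformly. The infimum of the factors $\theta$ valid near the equilibrium is $G$. If $V_R\ge\sqrt{\pi/2}$ or $(V_R,V_F)=(1,2)$, this applies to the lowest equilibrium for every $b>0$ below the value at which equilibria disappear, including the bistable range. In these cases we also obtain an explicit set of initial data which converge for every delay.
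\end{abstract}

\tableofcontents

\section{Introduction}

Large networks of neurons are often described by a partial differential equation (PDE) for the distribution of the membrane potential. A basic example is the \emph{nonlinear noisy leaky integrate and fire} (NNLIF) model \cite{BH,CCP}; see the survey \cite{CR}. With a synaptic delay the equation is linear on each delay interval, which suggests that a scalar recurrence governs its behaviour when the delay is long. This article studies when the convergence predicted by that recurrence takes place.

\paragraph{The NNLIF PDE model.}
The density $p(v,t)$ of neurons with potential $v\le V_F$ solves
\begin{equation}\label{eq:pde}
\begin{gathered}
\p_tp+\p_v[(-v+bN(t-d))p]-\p_v^2p=\delta(v-V_R)N(t),\\
p(V_F,t)=0,\qquad N(t)=-\p_vp(V_F,t).
\end{gathered}
\end{equation}
Here $V_R<V_F$ are the reset and firing potentials, $b$ is the connectivity and $d>0$ the delay. We write $\ell:=V_F-V_R$ and $V_M:=(V_R+V_F)/2$. As in \cite{pseudo}, $X$ is the space of continuous functions on $(-\infty,V_F]$ which vanish at $V_F$, are $\mathcal C^1$ on $(-\infty,V_R]$ and on $[V_R,V_F]$, and have finite norm
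\[
\|u\|_X:=\|u\|_\infty+\|u'\|_\infty+\|u\|_{L^2(\varphi)}+\|u'\|_{L^2(\varphi)},\qquad\varphi(v):=e^{v^2/2}.
\]
The initial condition $p_0\in X$ is a probability density. Unless we say otherwise, the history is constant: $N(t)=N_{0,\infty}:=-p_0'(V_F)$ on $[-d,0]$.

\paragraph{Stationary states and pseudo-equilibria.}
If $bN(t-d)$ is replaced by a constant $c$, the stationary probability density is
\[
\pi_c(v):=\Phi(c)\,e^{-(v-c)^2/2}\int_{\max(v,V_R)}^{V_F}e^{(w-c)^2/2}\dd w .
\]
Its firing rate is $\Phi(c)=1/J(c)$, where
\begin{equation}\label{eq:J}
J(c):=\int_0^\infty e^{-x^2/2-cx}\,\frac{e^{xV_F}-e^{xV_R}}{x}\dd x .
\end{equation}
The map $c\mapsto\pi_c$ is $\mathcal C^1$ with values in $X$. Set $f(N):=\Phi(bN)$. The equilibria of \eqref{eq:pde} are the densities $p_\infty=\pi_{bN_\infty}$ with $f(N_\infty)=N_\infty$. They exist for $0<b<b_e:=\sup_{c>0}cJ(c)$, and there are none for $b>b_e$. For $V_R=1$, $V_F=2$ one has $b_e\approx2.1$, and there are two when $1<b<b_e$. The \emph{firing rate} and \emph{pseudo-equilibria sequences} of \cite{pseudo} are
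\[
N_{k,\infty}:=f(N_{k-1,\infty}),\qquad p_{k,\infty}:=\pi_{bN_{k-1,\infty}},\qquad k\ge1 .
\]

\paragraph{Known results on the PDE.}
Solutions are global when $d>0$, and convergence for small $|b|$ was obtained by entropy methods in \cite{CRSS}. C\'aceres, Ca\~nizo and Ramos-Lora \cite[Theorem 3.1]{pseudo} proved exponential convergence in $X$ for small $|b|$ and large $d$. They assumed that $N_{k,\infty}$ converges, that the solution is bounded in $X$, and that the linear semigroups satisfy two estimates. In Section 4 of that paper they conjectured that, for every $b$, convergence of $N_{k,\infty}$ alone implies convergence of the solution for large $d$.

In \cite{local} the same authors treated small $|b|$ with any delay and gave a criterion for linear stability. They deduced nonlinear stability from it for $d=0$, and left open the sign of the kernel which appears in the criterion. For $b<0<V_R$, Rieutord and Salort \cite{RS} proved that solutions follow the pseudo-equilibria as $d\to\infty$, in a time-averaged sense and over finitely many delay intervals. Without delay, global convergence for all $b<0$ was recently proved in \cite{Bh,flux}. The second of these papers also covers $0<b<\ell$, $b\le V_F$, under a condition on the initial mass near $V_F$. None of these works gives convergence in the delayed bistable case.

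\paragraph{Main ideas and the sequence of layers.}
At the start of each delay interval the solution moves from one pseudo-equilibrium to the next. This transition takes a negligible fraction of the interval, but it is passed on to the following one and may be amplified. We therefore follow the sequence of these \emph{transition layers}, which does not depend on $d$. Our results are the following.
\begin{enumerate}
\item For all $V_R<V_F$ and $b\neq0$, an equilibrium with \emph{gain} $G<1$ is nonlinearly stable for every delay. A solution converges to it like $\theta^{t/d}$, uniformly for large $d$, exactly when its layers converge uniformly, and the optimal factor near the equilibrium is $G$ (Theorem \ref{thm:main}). We assume neither smallness of $b$ nor a bound on the solution, and we prove the semigroup estimates.
\item If $b>0$ and $f(\bar N)<\bar N\le V_R/b$ for some $\bar N>0$, the lowest equilibrium has $G=f'(N_\infty)<1$. The criterion then says that some layer stays below $\bar N$, and an explicit set of data converges for every delay (Theorem \ref{thm:basin}). This covers all $0<b<b_e$ if $V_R\ge\sqrt{\pi/2}$ or $(V_R,V_F)=(1,2)$.
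\item For $(V_R,V_F)=(1,2)$, the conjecture of \cite{pseudo} is false for every $1<b\le b_e$ (Theorem \ref{thm:pulse}).
\end{enumerate}

Several ideas come from earlier work. Transition layers are classical for singularly perturbed delay equations \cite{MPN}, as are the iteration of upper and lower bounds \cite{IS} and the role of the modulus of the transfer function \cite{LWY}. The transfer function of this model goes back to \cite{BH}. The averaged firing rate and moving frame of Section \ref{sec:bistable} appear for $d=0$ in \cite{Bh,flux}, and the preservation of concavity in Lemma \ref{lem:comp} is a dual form of the positivity used in \cite[Lemma 1.1]{flux}. Barrier bounds on $N$ were used in \cite{CPSS}. The mechanism behind the counterexample is that of synfire chains \cite{DGA}.

\paragraph{Organisation of the paper.}
Section \ref{sec:layers} defines the gain and the layers. Section \ref{sec:conv} proves the convergence criterion. Section \ref{sec:bistable} treats excitatory networks, and Section \ref{sec:concl} gives conclusions and open questions. The appendix contains the linear estimates and the properties of $\Phi$.

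\section{The gain and the sequence of layers}\label{sec:layers}

We begin with the linear problem in which $bN(t-d)$ is replaced by a given continuous \emph{input} $\mu(t)$. It has a unique global classical solution, which preserves sign and mass, has a continuous firing rate, and is locally bounded in $X$ (see \cite{CGGS,CRSS} and the appendix). For test functions $\phi(v,t)$ of polynomial growth,
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int\phi p=\int\big(\p_t\phi+\p_v^2\phi+(\mu-v)\p_v\phi\big)p-N\,\big(\phi(V_F,t)-\phi(V_R,t)\big).
\end{equation}
Integrals without limits are over $v\le V_F$. For $\mu\equiv c$ we write $e^{tL_c}$ for the solution operator. The following lemma is proved in the appendix. Its second part gives the two estimates assumed in \cite{pseudo}.

\begin{lem}\label{lem:linear}
\begin{enumerate}
\item If $\|p(0)\|_X\le A$ and $|\mu|,|N|\le A$ on $[0,T]$, then $\|p(t)\|_X\le C$ on $[0,T]$, with $C$ depending only on $A$, $V_R$, $V_F$.
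\item For each $c\in\R$ there are $C,\lambda>0$ such that, if $\int g=0$ and $t>0$,
\[
\|e^{tL_c}g\|_X\le Ce^{-\lambda t}\|g\|_X,\qquad
\|e^{tL_c}g\|_X\le Ct^{-3/4}e^{-\lambda t}\|g\|_{L^2(\varphi)} .
\]
\end{enumerate}
\end{lem}

\begin{dfn}[Gain]
The \emph{response kernel} $R_c(t)$ is the firing rate of $-e^{tL_c}\pi_c'$, extended by $0$ to $t\le0$. Let $\hat R_c$ be its Laplace transform. The \emph{gain} of an equilibrium $p_\infty=\pi_c$, $c=bN_\infty$, is
\[
G:=\sup_{\omega\in\R}|b\,\hat R_c(i\omega)| .
\]
\end{dfn}

By Lemma \ref{lem:linear}, $|R_c(t)|\le Ct^{-3/4}e^{-\lambda t}$. The gain is explicit, since
\begin{equation}\label{eq:transfer}
\hat R_c(\xi)=\frac{\Phi(c)}{1+\xi}\,\frac{M(\xi+1)}{M(\xi)},\qquad
M(\xi):=\int_0^\infty x^{\xi-1}e^{-x^2/2-cx}\big(e^{xV_F}-e^{xV_R}\big)\dd x .
\end{equation}
Indeed, for $\operatorname{Re}\xi>0$ the function $u_\xi(v):=\int_0^\infty x^{\xi-1}e^{-x^2/2+x(v-c)}\dd x$ satisfies $u_\xi'=u_{\xi+1}$ and $u_\xi''+(c-v)u_\xi'=\xi u_\xi$. Two uses of \eqref{eq:weak} give
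\[
\hat R_c(\xi)M(\xi)=\int u_{\xi+1}\pi_c=\frac{\Phi(c)M(\xi+1)}{\xi+1},
\]
and \eqref{eq:transfer} follows by analytic continuation. In particular $\int_0^\infty R_c=\Phi'(c)$, so $G\ge|f'(N_\infty)|$.

\begin{lem}\label{lem:pert}
Let $\bar p$ be a probability solution whose input $\bar\mu(t)$ tends to $c$ as $t\to\infty$.
\begin{enumerate}
\item $\bar p(t)\to\pi_c$ in $X$.
\item There are $C,\eps_0>0$, independent of $T$, such that any probability solution $p$ with input $\mu$ and $\eps:=\|p(0)-\bar p(0)\|_X+\sup_{[0,T]}|\mu-\bar\mu|\le\eps_0$ satisfies $\|p(t)-\bar p(t)\|_X\le C\eps$ on $[0,T]$.
\item Let $p$ be stationary, with constant input, for $t<0$; the input may jump at $0$. If $|\mu-c|\le\eps$ on $\R$, then $N=\Phi(c)+R_c*(\mu-c)+O(\eps^2)$ uniformly on $\R$ as $\eps\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Duhamel's formula for the difference $w=p-\bar p$ of two solutions reads
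\begin{equation}\label{eq:duh}
w(t)=e^{(t-s)L_c}w(s)-\int_s^te^{(t-r)L_c}\big[(\mu-c)\p_vw+(\mu-\bar\mu)\p_v\bar p\big](r)\dd r .
\end{equation}
All the functions on which the semigroup acts have zero integral. When $|\mu-c|$ is small on $[s,T]$, Lemma \ref{lem:linear} lets us absorb the term $(\mu-c)\p_vw$, so for $s\le t\le T$
\begin{equation}\label{eq:absorb}
\|w(t)\|_X\le Ce^{-\lambda(t-s)/2}\|w(s)\|_X+C\sup_{[s,t]}|\mu-\bar\mu|\,\|\bar p\|_X .
\end{equation}
Comparing $\bar p$ with $\pi_c$ in this way gives part 1. For part 2, fix $s$ so that $|\bar\mu-c|$ is small after time $s$. Use Gronwall's lemma for weakly singular kernels in \eqref{eq:duh} up to time $s$, and \eqref{eq:absorb} afterwards. For part 3, take $\bar p=\pi_c$ and let $s\to-\infty$. Then $w=O(\eps)$ by \eqref{eq:absorb}, and we take the firing rate of \eqref{eq:duh}.
\end{proof}

\begin{dfn}[Sequence of layers]
Given $p_0$, set $\cN_0(t):=N_{0,\infty}$ and $p_{0,\infty}:=p_0$. For $k\ge1$, the \emph{layer} $q_k(v,t)$, $t\ge0$, is the solution of the linear problem with initial condition $p_{k-1,\infty}$ and input $b\cN_{k-1}(t)$. Its firing rate is denoted by $\cN_k(t)$.
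\end{dfn}

By Lemma \ref{lem:pert} and induction, $q_k(t)\to p_{k,\infty}$ as $t\to\infty$. Thus $\cN_k(0)=N_{k-1,\infty}$ and $\cN_k(+\infty)=N_{k,\infty}$: the firing rate sequence records only the end points of the layers.

\begin{thm}\label{thm:finite}
Let $p$ be the solution of \eqref{eq:pde} with initial condition $p_0$. For every $k\ge1$,
\[
\Theta_k(d):=\sup_{0\le t\le d}\|p((k-1)d+t)-q_k(t)\|_X\longrightarrow0\qquad\text{as }d\to\infty .
\]
\end{thm}

\begin{proof}
We have $\Theta_1=0$. On $[0,d]$, the inputs of $p(kd+\cdot)$ and $q_{k+1}$ differ by at most $|b|\Theta_k$. Their initial conditions differ by at most $\Theta_k+\|q_k(d)-p_{k,\infty}\|_X$. Part 2 of Lemma \ref{lem:pert} completes the induction.
\end{proof}

\section{Convergence to equilibrium along the sequence of layers for arbitrary connectivity}\label{sec:conv}

\begin{thm}\label{thm:main}
Take $V_R<V_F$ and $b\ne0$. Let $p_\infty$ be an equilibrium of \eqref{eq:pde} with firing rate $N_\infty$ and gain $G$.
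\begin{enumerate}
\item If $G<\theta<1$, there are $\eps_1,Q,\tau>0$ such that, for every $d>0$, every solution with a continuous history and
\[
\eps:=\|p_0-p_\infty\|_X+\sup_{[-d,0]}|N-N_\infty|\le\eps_1
\]
satisfies $\|p(t)-p_\infty\|_X\le Q\,\eps\,\theta^{t/(d+\tau)}$ for all $t\ge0$.
\item If $G<\theta<1$, the following are equivalent for an initial condition $p_0$:
\begin{enumerate}
\item $\sup_{t\ge0}|\cN_k(t)-N_\infty|\to0$ as $k\to\infty$.
\item There are $d_0,Q>0$ such that
\begin{equation}\label{eq:rate}
\|p(t)-p_\infty\|_X\le Q\,\theta^{t/d}\|p_0-p_\infty\|_X\qquad\text{for all }t\ge0,\ d\ge d_0 .
\end{equation}
\end{enumerate}
These $p_0$ form an open set among the probability densities in $X$. For them, the layers describe the solution uniformly in time: $\sup_k\Theta_k(d)\to0$ as $d\to\infty$.
\item If \eqref{eq:rate} holds for all $p_0$ near $p_\infty$, with the same $\theta\in(0,1)$, $Q$ and $d_0$, then $G\le\theta$.
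\end{enumerate}
\end{thm}

\begin{rem}
By parts 1 and 3, the best exponential rate which is uniform near $p_\infty$ is of order $|\log G|/d$. In particular, it cannot be chosen independent of $d$.
\end{rem}

\begin{rem}
The weakly connected case of \cite[Theorem 3.1]{pseudo} follows, without its additional assumptions. Fix $p_0$, take $|b|$ small, and let $N_\infty$ be the fixed point of $f$ near $\Phi(0)$. Estimate \eqref{eq:absorb} with $c=0$ bounds $\cN_1$ independently of $b$. Applied with $\bar p=p_\infty$, it gives
\[
\sup|\cN_{k+1}-N_\infty|\le C|b|\sup|\cN_k-N_\infty|,\qquad k\ge1,
\]
which yields (a). Together with part 3 of Lemma \ref{lem:pert}, it also gives $\|R_{bN_\infty}\|_{L^1}\le C$, so $G\le C|b|<1$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $c:=bN_\infty$ and $K:=bR_c$.

\medskip\noindent\emph{First step: stability for every delay.}
Fix $G<\theta'<\theta$. By dominated convergence, $e^{\alpha t}K\to K$ in $L^1$ as $\alpha\to0$. Hence there is $\alpha_0\in(0,\lambda/2]$ such that the Fourier transform of $e^{\alpha_0t}K$ has supremum less than $\theta'$. We use the spectral radius formula in $L^1(\R)$, namely $\|g^{*j}\|_{L^1}^{1/j}\to\|\hat g\|_\infty$ \cite[Chapter 1]{Ru}. It gives $\|e^{\alpha_0t}K^{*j}\|_{L^1}\le C\theta'^j$.

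Set $\tau:=|\log\theta|/\alpha_0$ and $\alpha:=|\log\theta|/(d+\tau)$, so that $\alpha\le\alpha_0$ and $e^{\alpha d}\le1/\theta$. The delayed kernel $K_d:=K(\cdot-d)$ then satisfies
\begin{equation}\label{eq:resolvent}
\sum_{j\ge1}\|e^{\alpha t}K_d^{*j}\|_{L^1}\le C\sum_{j\ge1}(\theta'/\theta)^j<\infty .
\end{equation}
All constants in this step are independent of $d$.

Let $u:=p-p_\infty$ and $y:=N-N_\infty$. By \eqref{eq:duh},
\begin{equation}\label{eq:u}
u(t)=e^{tL_c}u(0)-b\int_0^ty(s-d)\,e^{(t-s)L_c}\big(p_\infty'+\p_vu(s)\big)\dd s .
\end{equation}
Suppose that $|y|\le\eta$ on $[-d,T]$, with $\eta$ small, and put $Y:=\sup_{[-d,T]}e^{\alpha t}|y(t)|$. Then \eqref{eq:absorb} gives $\|u\|_X\le C(\eps+\eta)$ on $[0,T]$. Since $e^{\alpha s}|y(s-d)|\le Y/\theta$, \eqref{eq:u} gives
\begin{equation}\label{eq:uY}
e^{\alpha t}\|u(t)\|_X\le C(\eps+Y),\qquad0\le t\le T .
\end{equation}
Taking the firing rate of \eqref{eq:u}, we obtain
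\[
y=K_d*(y\mathbf 1_{t\ge0})+F,\qquad e^{\alpha t}|F(t)|\le C\eps+C(\eps+\eta)Y\qquad\text{on }[0,T].
\]
Here $F$ collects the contributions of $u(0)$, of the history, and of $\p_vu$. Solving by iteration and using \eqref{eq:resolvent} gives $Y\le C\eps+C(\eps+\eta)Y$. For $\eta$ small and $\eps_1$ much smaller, this implies $Y\le C\eps<\eta$. Since $y$ is continuous, the bound holds for all $T$, and \eqref{eq:uY} proves part 1.

\medskip\noindent\emph{Second step: the criterion.}
Assume (a). Fix $G<\theta_1<\theta$, and let $\eps_1,\tau$ be the constants of part 1 for $\theta_1$. Since $N_{k-1,\infty}=\cN_k(0)\to N_\infty$, there is $k$ such that
\begin{equation}\label{eq:enter}
\|p_{k,\infty}-p_\infty\|_X+\sup_{t\ge0}|\cN_k(t)-N_\infty|<\eps_1 .
\end{equation}
By Theorem \ref{thm:finite}, for large $d$ the solution is bounded on $[0,kd]$ uniformly in $d$, and it satisfies the hypothesis of part 1 at time $kd$. For large $d$ we also have $\theta_1^{1/(d+\tau)}\le\theta^{1/d}$. Hence $\|p(t)-p_\infty\|_X\le C\theta^{t/d}$. This is (b), the case $p_0=p_\infty$ being trivial.

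Conversely, let $d\to\infty$ in \eqref{eq:rate} at time $(k-1)d+t$, with $k$ and $t$ fixed. We obtain
\begin{equation}\label{eq:layerdecay}
\sup_{t\ge0}\|q_k(t)-p_\infty\|_X\le Q\theta^{k-1}\|p_0-p_\infty\|_X ,
\end{equation}
which implies (a).

We have shown that (a) holds exactly when \eqref{eq:enter} holds for some $k$. By Lemma \ref{lem:pert}, each layer depends continuously on $p_0$, uniformly in $t$, so this condition is open. Finally, \eqref{eq:rate} and \eqref{eq:layerdecay} give $\Theta_k(d)\le C\theta^k$ for $d\ge d_0$. With Theorem \ref{thm:finite} this yields $\sup_k\Theta_k(d)\to0$.

\medskip\noindent\emph{Third step: optimality.}
Take $p_0=\pi_{c+\eps}$, and extend each layer to $t<0$ by its initial value. The input of the first layer is $c+\eps h+O(\eps^2)$, where $h=1$ for $t<0$ and $h=\gamma:=f'(N_\infty)$ for $t\ge0$. By part 3 of Lemma \ref{lem:pert}, for each $k$,
\[
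b(\cN_k-N_\infty)=\eps K^{*k}*h+O(\eps^2),\qquad(K^{*k}*h)(t)=\gamma^k+(\gamma-1)\int_0^tK^{*k}.
\]
Estimate \eqref{eq:layerdecay} follows from \eqref{eq:rate} whatever the value of $G$. Letting $\eps\to0$ in it gives $|K^{*k}*h|\le C\theta^k$ on $[0,\infty)$. At $t=0$ this shows $|\gamma|\le\theta<1$, and therefore $|\int_0^tK^{*k}|\le C\theta^k$ for all $t$. Taking Laplace transforms, $|\hat K(\xi)|^k\le C_\xi\theta^k$ for $\operatorname{Re}\xi>0$. We let $k\to\infty$ and then $\operatorname{Re}\xi\to0$ to obtain $G\le\theta$.
\end{proof}

\section{Excitatory networks and the bistable range}\label{sec:bistable}

We now take $b>0$, so that $f$ is increasing. The first theorem of this section makes the criterion explicit.

\begin{thm}\label{thm:basin}
Assume that $b>0$ and that $f(\bar N)<\bar N\le V_R/b$ for some $\bar N>0$. Then $f$ has exactly one fixed point $N_\infty$ in $[0,\bar N]$, and the following hold.
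\begin{enumerate}
\item Its gain is $G=f'(N_\infty)<1$.
\item An initial condition $p_0$ satisfies (a) and (b) of Theorem \ref{thm:main} if and only if $\sup_{t\ge0}\cN_k(t)<\bar N$ for some $k\ge1$.
\item Suppose that
\begin{equation}\label{eq:order}
N_{0,\infty}\le\bar N,\qquad\int(v-y)_+\,p_0\le\int(v-y)_+\,\pi_{b\bar N}\quad\text{for all }y\le V_F .
\end{equation}
Then for every $\theta\in(G,1)$ and every $d>0$,
\begin{equation}\label{eq:alld}
\|p(t)-p_\infty\|_X\le Q\,\theta^{t/(d+\tau)},\qquad t\ge0,
\end{equation}
with $\tau$ as in Theorem \ref{thm:main} and $Q$ independent of $d\ge1$. Condition \eqref{eq:order} holds for all pseudo-equilibria $\pi_{bN}$ with $0\le N\le\bar N$.
\end{enumerate}
If $V_R\ge\sqrt{\pi/2}$ or $(V_R,V_F)=(1,2)$, such an $\bar N$ exists for every $0<b<b_e$.
\end{thm}

The second theorem shows that condition (a) cannot be replaced by convergence of the firing rate sequence. Let $\varsigma$ be the $\ell$-periodic function equal to $v$ on $(V_R,V_F]$, and define the continuous function
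\[
\Delta(c):=\max_{x\in\R}\int\varsigma(v+x)\pi_c(v)\dd v-\int v\,\pi_c(v)\dd v .
\]

\begin{thm}\label{thm:pulse}
Let $b>\ell$, and let $N^*$ be a fixed point of $f$ such that
\begin{equation}\label{eq:P}
\Delta(bN^*)<b-\ell .
\end{equation}
For each $N_{0,\infty}\le N^*$ close enough to $N^*$ there is $h>0$ with the following property. If $p_0$ is supported in $[V_F-h,V_F]$ and $-p_0'(V_F)=N_{0,\infty}$, then the firing rate sequence converges, but $N(t)$ is unbounded for all sufficiently large $d$.

For $(V_R,V_F)=(1,2)$, the largest fixed point satisfies \eqref{eq:P} for every $1<b\le b_e$.
\end{thm}

\begin{rem}
For $(V_R,V_F)=(1,2)$, $1<b<b_e$ and $N_{0,\infty}<N^*$, the sequence in Theorem \ref{thm:pulse} converges to the lower equilibrium, which is stable for every delay. This range contains the value $b=1.5$ used in the simulations of \cite{pseudo}.
\end{rem}

We need two lemmas. The first is proved in the appendix.

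\begin{lem}\label{lem:Phi}
\begin{enumerate}
\item $\Phi$ is strictly convex on $(-\infty,V_R]$, and on $\R$ if $\ell^2\le12$.
\item For each $y$, $\int(v-y)_+\pi_c$ is nondecreasing in $c\le V_R$.
\item If $V_R\ge\sqrt{\pi/2}$ or $(V_R,V_F)=(1,2)$, then $cJ(c)$ attains the value $b_e$ in $(0,V_R]$.
\item The last statement of Theorem \ref{thm:pulse} holds.
\end{enumerate}
\end{lem}

For a probability solution with input $\mu$, let $n$ and $m$ be any solutions of
\[
n'+n=N,\qquad m'+m=\mu .
\]
For \eqref{eq:pde} we define $n$ on $[-d,\infty)$ and take $m(t)=bn(t-d)$. By \eqref{eq:weak}, the mean $E(t):=\int vp$ satisfies $E'=\mu-E-\ell N$. Hence, for a constant $\rho$,
\begin{equation}\label{eq:mean}
\ell\,n(t)=m(t)-E(t)+\rho e^{-t}.
\end{equation}
In the stationary case, $\int v\pi_c=c-\ell\Phi(c)$.

Let $\cK$ be the set of concave functions $\phi\in\mathcal C^2(-\infty,V_F]$ such that $\phi(V_R)=\phi(V_F)$, $\phi'(-\infty)=1$, and $\phi''$ decays exponentially at $-\infty$. We extend them by the constant $\phi(V_F)$ to $v>V_F$. They satisfy $|\phi(v)-\phi(V_R)|\le|v-V_R|$. Define
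\[
D_c(t;\phi):=\rho e^{-t}+\int\phi\,\pi_c-\int\phi\big(v+c-m(t)\big)p(v,t)\dd v .
\]
For the function $\phi(v)=v$, this expression equals $\ell(n(t)-\Phi(c))$ by \eqref{eq:mean}.

\begin{lem}[Comparison with a constant input]\label{lem:comp}
Let $c\le V_R$ and $0\le s\le T$.
\begin{enumerate}
\item If $m\le c$ on $[s,T]$, then $\ell(n(T)-\Phi(c))\le e^{-(T-s)}\sup_{\phi\in\cK}D_c(s;\phi)$.
\item If $m\ge c$ on $[s,T]$, then $\ell(n(T)-\Phi(c))\ge e^{-(T-s)}\inf_{\phi\in\cK}D_c(s;\phi)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1: The dual problem preserves $\cK$.}
Let $\mathcal A:=\p_v^2+(c-v)\p_v$ and $\phi\in\cK$. The measure $\nu:=\delta_{V_R}+(v-c)\mathbf 1_{(V_R,V_F)}\dd v$ is nonnegative, because $c\le V_R$. Consider the problem
\begin{equation}\label{eq:eta}
\p_t\eta=\mathcal A\eta-2\eta\ \ (v<V_F),\qquad\eta(V_F,t)=\int\eta(\cdot,t)\dd\nu,\qquad\eta(\cdot,0)=-\phi'' .
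\end{equation}
Let $Z$ be the Ornstein--Uhlenbeck process with generator $\mathcal A$, and $\sigma$ its hitting time of $V_F$. The solution with boundary value $\beta$ is
\[
\eta(v,t)=e^{-2t}\,\mathbb E_v[-\phi''(Z_t);\,\sigma>t]+\mathbb E_v[e^{-2\sigma}\beta(t-\sigma);\,\sigma\le t].
\]
The boundary condition is therefore a renewal equation for $\beta$. Its forcing is continuous and nonnegative, and its kernel is a finite nonnegative measure without atoms. Iteration gives a continuous solution $\beta\ge0$. Thus \eqref{eq:eta} has a solution $\eta\ge0$, which is bounded on finite time intervals, continuous except possibly at $(V_F,0)$, and exponentially decaying at $-\infty$.

Define
\[
u(v,t):=a+e^{-t}(v-c)-\int_{-\infty}^v(v-y)\eta(y,t)\dd y,
\]
with the constant $a$ chosen so that $u(\cdot,0)=\phi$. Integrating \eqref{eq:eta} twice gives $\p_tu=\mathcal Au$. The difference $j(t):=u(V_F,t)-u(V_R,t)$ satisfies
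\[
j'=-\eta(V_F,t)+\int\eta\dd\nu-j=-j,\qquad j(0)=0 .
\]
Hence $j\equiv0$ and $e^tu(\cdot,t)\in\cK$. By \eqref{eq:weak}, $\int u(\cdot,t)\pi_c$ is constant in time.

Extend $u$ by the constant $u(V_F,t)$ to $v>V_F$. Concavity gives $\p_vu(V_R,t)\ge0\ge\p_vu(V_F^-,t)$, so the corner at $V_F$ is convex. Moreover, the value of the constant does not increase:
\[
\p_tu(V_F,t)=\p_tu(V_R,t)=-\eta(V_R,t)+(c-V_R)\p_vu(V_R,t)\le0 .
\]
Therefore $\mathcal Au-\p_tu$ is a nonnegative measure on $\R$, supported in $[V_F,\infty)$.

\medskip
\textbf{Step 2: Duality in the moving frame.}
Put $\xi(t):=c-m(t)$, so that $\xi'=m-\mu$. We use $u(v+\xi(t),T-t)$ in \eqref{eq:weak}; the corner is admissible by mollification, since $p$ is continuous. The input cancels, and
\begin{multline*}
\frac{\mathrm d}{\mathrm dt}\int u(v+\xi,T-t)\,p=\int(\mathcal Au-\p_tu)(v+\xi,T-t)\,p\\
-N\big[u(V_F+\xi,T-t)-u(V_R+\xi,T-t)\big].
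\end{multline*}
If $\xi\ge0$, the integral on the right is nonnegative. The bracket is nonpositive, because $u(\cdot,t)\ge u(V_F,t)$ on $[V_R,\infty)$. If $\xi\le0$, the integral vanishes, and the bracket is nonnegative by concavity. With $\tilde\phi:=e^{T-s}u(\cdot,T-s)\in\cK$, we obtain
\[
D_c(T;\phi)\le e^{-(T-s)}D_c(s;\tilde\phi)
\]
in case 1, and the reverse inequality in case 2.

Finally, take $\phi_\eps(v):=v-\ell\,\eps^{-3}(v-V_F+\eps)_+^3$ for $v\le V_F$, with $\eps<\ell$. Then $\phi_\eps\in\cK$, $\phi_\eps\le v$ on $\R$, and $\phi_\eps\to v$ on $v<V_F$. Hence $\liminf_{\eps\to0}D_c(T;\phi_\eps)\ge\ell(n(T)-\Phi(c))$, and $D_c(T;\phi_\eps)$ converges to this value when $\xi(T)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basin}]
Write $\bar c:=b\bar N$. By Lemma \ref{lem:Phi}, $b\Phi(c)-c$ is convex on $[0,\bar c]$. It is positive at $0$ and negative at $\bar c$, so it has a single zero $c_\infty=bN_\infty$, and $f'(N_\infty)<1$. The statement on pseudo-equilibria follows from part 2 of that lemma. The last statement follows from part 3, taking for $\bar c$ a point where $b_e$ is attained.

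\medskip\noindent\emph{First step: the gain.}
Let $c\le V_R$, and let $h\ge0$ be smooth with compact support in $(0,\infty)$. Start from $\pi_c$ with input $c+\eps(h'+h)$, and take $n(0)=\Phi(c)$, $m=c+\eps h$. Then $D_c(0;\phi)=0$ for all $\phi$, so Lemma \ref{lem:comp} gives $n\ge\Phi(c)$. By Lemma \ref{lem:pert}, $n=\Phi(c)+\eps R_c*h+O(\eps^2)$. Hence $R_c*h\ge0$ for all such $h$, that is,
\begin{equation}\label{eq:sign}
R_c\ge0\qquad\text{for every }c\le V_R .
\end{equation}
It follows that $G=b\int R_{c_\infty}=f'(N_\infty)$.

\medskip
In the next three steps we allow any continuous history with $0\le N\le\bar N$. We choose $n(-d)=\bar N$, so that $m(0)=\bar c$, and we assume
\begin{equation}\label{eq:start}
\sup_{\phi\in\cK}D_{\bar c}(0;\phi)\le\ell\big(\bar N-\Phi(\bar c)\big).
\end{equation}
We shall prove \eqref{eq:alld}. The constants depend on $p_0$ only through a bound for $\|p_0\|_X$, and on $d$ only through $\min(d,1)$.

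\medskip\noindent\emph{Second step: convergence of the averaged rate.}
We have $n\le\bar N$ on $[-d,0]$. If $n\le\bar N$ on $[-d,T-d]$, then $m\le\bar c$ on $[0,T]$, and Lemma \ref{lem:comp} with \eqref{eq:start} gives $n(T)\le\bar N$. By induction over delay intervals, $0\le n\le\bar N$ for all times.

By \eqref{eq:mean} the mean $E$ is bounded, and so is $\int|v|p$. Thus $|D_c(s;\phi)|\le C$ for all $s\ge0$, $c\in[0,\bar c]$ and $\phi\in\cK$. Suppose that $0\le c_-\le m\le c_+\le\bar c$ on $[s,\infty)$. Then Lemma \ref{lem:comp} gives, for every $r\ge0$,
\[
b\Phi(c_-)-Ce^{-r}\le m\le b\Phi(c_+)+Ce^{-r}\qquad\text{on }[s+r+d,\infty).
\]
The iterates of $b\Phi$ starting from $0$ and from $\bar c$ converge to $c_\infty$. Applying the last estimate finitely many times, we find for each $\delta>0$ a time $t_\delta\le C_\delta(1+d)$ such that
\begin{equation}\label{eq:mclose}
|m(t)-c_\infty|\le\delta\qquad\text{for all }t\ge t_\delta .
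\end{equation}

\medskip\noindent\emph{Third step: a bound on $N$.}
For $0<r\le\ell/4$ put $\kappa(t):=\sup_{0<x\le r}p(V_F-x,t)/x$, so that $N\le\kappa$. We claim that if $p\le\sigma$ on $[V_F-r,V_F]\times[s,t]$, then
\begin{equation}\label{eq:barrier}
\kappa(t)\le2\max\Big\{\kappa(s),\ \sigma/r,\ \sigma\big(2+\max_{[s,t]}\mu\big)\Big\}.
\end{equation}
Write this maximum as $\sigma\Lambda$, and let $B:=2\sigma(1-e^{-\Lambda x})$ with $x=V_F-v$. On $0\le x\le1/\Lambda$ we have $\sigma\Lambda x\le B\le2\sigma\Lambda x$. Since $v\ge V_R>0$, $\Lambda\ge2$ and $\Lambda-\mu\ge2$, we also have there
\[
\p_v^2B+(v-\mu)\p_vB+B\le2\sigma(1-4/e)<0 .
\]
The maximum principle gives $p\le B$ on this interval. For $1/\Lambda\le x\le r$ we have $p\le\sigma\le\sigma\Lambda x$. This proves \eqref{eq:barrier}.

Since $0\le n\le\bar N$, the integral of $N$ over an interval of length at most $1$ is at most $2\bar N$. Start formula \eqref{eq:free} of the appendix at time $(t-1)_+$ and drop the sink at $V_F$. This gives
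\begin{equation}\label{eq:upper}
p(v,t)\le C+\int_{(t-1)_+}^tN(s)\,\Gamma_{t,s}(v)\dd s ,
\end{equation}
where $\Gamma_{t,s}$ is the Gaussian density with variance $1-e^{-2(t-s)}$ and centre $e^{-(t-s)}(V_R-m(s))+m(t)$. Let $S(T):=1+\sup_{[-d,T]}N$. Splitting the integral at $t-s=1/S(T)$ shows that $p\le CS(T)^{1/2}$ on $[0,T]$. Then \eqref{eq:barrier} with $s=0$ gives $S(T)\le C_rS(T-d)^2$. Hence $N$ and $\kappa$ are bounded on $[0,jd]$, for each $j$, by a constant depending on $j$ and $r$.

Now let $\delta\le\ell/8$. For $t\ge t_\delta+1$ the centres in \eqref{eq:upper} are at most $V_R+2\delta$, because $c_\infty\le V_R$. Thus $p\le C$ on $[V_M,V_F]$, with $C$ independent of $\delta$. In the variable $y=v+c_\infty-m(t)$ the density solves
\[
\p_t\tilde p=\p_y^2\tilde p+\p_y\big((y-c_\infty)\tilde p\big),\qquad V_M+\delta<y<V_F+c_\infty-m(t),
\]
and vanishes at the right end. We compare it, over one unit of time, with the solution on the fixed interval $(V_M+\delta,V_F+\delta)$ which equals $C$ initially and at the left end, and $0$ at the right end. The latter is Lipschitz at the final time, uniformly in $\delta$. We obtain
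\[
p(V_F-x,t)\le C_1(x+2\delta)\qquad\text{for }0\le x\le\ell/4,\ t\ge t_\delta+2,
\]
with $C_1$ independent of $\delta$. Fix $r$ and $\delta$ so that $\sigma:=C_1(r+2\delta)\le1/(4b)$. At the time $s=t_\delta+2$, both $S(s)$ and $\kappa(s)$ are bounded by the previous paragraph. From then on, \eqref{eq:barrier} gives $S(T)\le C+\frac12S(T)$. Therefore $N\le C$ for all times.

\medskip\noindent\emph{Fourth step: convergence in $X$.}
By Lemma \ref{lem:linear}, $\|p(t)\|_X\le C$ for all $t$. On $(V_M,V_F)$ the density is a bounded solution of a parabolic equation with bounded coefficients, and it vanishes at $V_F$. The local $W^{2,1}_6$ estimate up to the boundary and the parabolic Sobolev embedding \cite[Chapter IV, \S10 and Lemma II.3.3]{LSU} show that $N$ is uniformly $\frac14$-H\"older continuous for $t\ge1$. Averaging $N=n'+n$ over $[t,t+h]$ and using \eqref{eq:mclose}, we get
\[
|N(t)-N_\infty|\le Ch^{1/4}+C\delta/h,\qquad t\ge t_\delta+1,\quad0<h\le1 .
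\]
The right hand side can be made as small as we wish. By \eqref{eq:absorb} with $\bar p=p_\infty$, the hypothesis of part 1 of Theorem \ref{thm:main} then holds at some time not greater than $C(1+d)$. This proves \eqref{eq:alld}.

\medskip\noindent\emph{Fifth step: the initial conditions.}
On $v\le V_F$, each $\phi\in\cK$ has the form $a+v+\int(v-y)_+\phi''(y)\dd y$. Since $m(0)=\bar c$,
\begin{equation}\label{eq:D0}
D_{\bar c}(0;\phi)=\ell\big(n(0)-\Phi(\bar c)\big)+\int|\phi''(y)|\int(v-y)_+(p_0-\pi_{\bar c})\dd v\dd y .
\end{equation}
Thus \eqref{eq:order} implies \eqref{eq:start}, which proves part 3.

For part 2, suppose that $\sup\cN_k<\bar N$ and restart the equation at time $kd$. By Theorem \ref{thm:finite}, for large $d$ the new history is below $\bar N$. Moreover, as $d\to\infty$, the new value of $n(0)$ tends to $N_{k,\infty}<\bar N$ and the new initial condition tends to $p_{k,\infty}$ in $X$. This limit satisfies the integral inequality in \eqref{eq:order}, because $0\le N_{k-1,\infty}<\bar N$. The last term of \eqref{eq:D0} equals $\int(v-\phi)(p_0-\pi_{\bar c})$, so it is continuous in $p_0\in X$, uniformly in $\phi$. Hence \eqref{eq:start} holds for large $d$, and \eqref{eq:alld} gives (b). The converse is immediate from (a).
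\end{proof}

\begin{rem}
Suppose that $f$ has a second fixed point $N_2^*\le V_R/b$. Then for every delay, the solution starting at $\pi_{bN}$, with $0\le N\le V_R/b$, converges to $p_\infty$ if and only if $N<N_2^*$. Indeed, for $N<N_2^*$ we take $\bar N$ slightly below $N_2^*$. For $N\ge N_2^*$ we take $n(-d)=N_2^*$ and use \eqref{eq:D0} with $\bar c=bN_2^*$. Part 2 of Lemma \ref{lem:comp} then gives $n\ge N_2^*$ for all times.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:pulse}]
The firing rate sequence is monotone and stays in $[0,N^*]$, so it converges. We show that a concentrated initial condition emits a pulse which grows from one layer to the next.

\medskip\noindent\emph{First step: a large pulse gives an unbounded solution.}
Take $n=N_{0,\infty}$ on $[-d,0]$, so that $\rho$ in \eqref{eq:mean} does not depend on $d$. For large $d$ and $t\ge d$,
\[
\ell\,n(t)\ge b\,n(t-d)-|V_F|-1 .
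\]
With $H:=(|V_F|+1)/(b-\ell)$, this reads $n(t)-H\ge(b/\ell)(n(t-d)-H)$. So $n$, and hence $N$, is unbounded if $n(t)>H$ for some $t\ge0$. For $t_0\le1$ we have $n(t+t_0)\ge\frac13\int_t^{t+t_0}N$. By Theorem \ref{thm:finite}, it is enough to find $k$ and $t_0\le1$ with
\begin{equation}\label{eq:goal}
\int_0^{t_0}\cN_k>3H .
\end{equation}

\medskip\noindent\emph{Second step: transmission of a pulse.}
Let $q$ be the solution starting at $\pi_c$ with an arbitrary input $\mu\ge0$, and let $\cN$ be its firing rate. We claim that for each $\eps>0$ there is $C$, independent of $\mu$, such that
\begin{equation}\label{eq:kick}
\ell\int_0^t\cN\ge\int_0^t\mu-\Delta(c)-\eps-Ct,\qquad0\le t\le1 .
\end{equation}
First use in \eqref{eq:weak} a smooth nonincreasing function which equals $-v$ near $-\infty$ and is constant on $[V_R,\infty)$. The input contributes a nonpositive term, so $\int|v|q\le C$ on $[0,1]$.

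Next choose a smooth $\ell$-periodic function $\tilde\varsigma\ge\varsigma$ with $\int(\tilde\varsigma-\varsigma)(v+x)\pi_c\dd v\le\eps$ for all $x$. This is possible because the periodisation of $\pi_c$ is bounded. For the test function $\tilde\varsigma(v+\int_s^t\mu)$, $s\in[0,t]$, both the input and the reset term cancel in \eqref{eq:weak}. The remaining terms are bounded by a constant. Since $v\le\varsigma(v)$ for $v\le V_F$, we obtain
\[
E(t)\le\int\tilde\varsigma\,q(t)\le E(0)+\Delta(c)+\eps+Ct .
\]
Integrating $\ell\cN=\mu-E-E'$ and using $E\le V_F$ gives \eqref{eq:kick}.

\medskip\noindent\emph{Third step: the first pulse.}
For $z>|V_F|$, let $\phi(v):=e^{z(v-V_F)}$ and $\Lambda:=z(z-V_F)>0$. By \eqref{eq:weak}, $\frac{\mathrm d}{\mathrm dt}\int\phi q_1\ge\Lambda\int\phi q_1-\cN_1$. Since $\phi\le1$,
\[
\int_0^{t_0}\cN_1\ge\int\phi p_0-e^{-\Lambda t_0}\ge e^{-zh}-e^{-\Lambda t_0}.
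\]
Given $t_0$ and $\eps$, this is at least $1-\eps$ if we take $z$ large and then $h$ small.

\medskip\noindent\emph{Fourth step: choice of the parameters.}
By \eqref{eq:P}, there is $\eps>0$ such that the sequence
\[
a_1:=1-\eps,\qquad\ell\,a_{j+1}:=b\,a_j-\Delta(bN^*)-3\eps
\]
tends to $+\infty$. Fix $k$ with $a_k>3H$. Take $N_{0,\infty}$ so close to $N^*$ that $\Delta(bN_{j,\infty})\le\Delta(bN^*)+\eps$ for $0\le j\le k$. Take $t_0\le1$ so that $Ct_0\le\eps$ in \eqref{eq:kick} for the finitely many values $c=bN_{j,\infty}$, and choose $h$ as in the third step. By induction, \eqref{eq:kick} gives $\int_0^{t_0}\cN_j\ge a_j$ for $j\le k$, which proves \eqref{eq:goal}. The last statement of the theorem is part 4 of Lemma \ref{lem:Phi}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The firing rate sequence contains only the end points of the transitions between pseudo-equilibria, and these do not always decide convergence. At an equilibrium with $G<1$, the whole transitions decide whether the uniform estimate \eqref{eq:rate} holds, for any connectivity. By \eqref{eq:sign}, $G=|f'(N_\infty)|$ whenever $bN_\infty\le V_R$. This also proves, in that range, the sign property expected in \cite{local}.

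For $V_R=1$, $V_F=2$ and $1<b<b_e$ we obtain the following picture:
\begin{enumerate}
\item The lower equilibrium is nonlinearly stable for every delay. For large delay, the optimal contraction factor per delay interval is $f'(N_\infty)$.
\item Data which satisfy \eqref{eq:order} converge to it for every delay.
\item Other data have a firing rate sequence with the same limit, but an unbounded firing rate for all large delays.
\end{enumerate}

Several questions remain open. We do not decide condition (a) for pseudo-equilibria with $V_R/b<N<N_2^*$, where $N_2^*$ is the upper fixed point. These include the convergent simulation with $b=1.5$ in \cite{pseudo}, although Theorem \ref{thm:basin} reduces that case to the computation of finitely many layers. We also do not describe solutions whose layers stay bounded without converging, nor the dynamics near equilibria with $G\ge1$.

\appendix
\section{Appendix: Auxiliary calculations}

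\begin{proof}[Proof of Lemma \ref{lem:linear}]
Extend all functions by zero to $\R$, and write $\|\cdot\|$ for the norm of $L^2(\R,\varphi)$. Let $T_r$ be the semigroup generated by $\p_v^2+\p_v(v\,\cdot)$, and set
\[
S(t,s)g:=(T_{t-s}g)(\cdot-\zeta),\qquad\zeta:=\int_s^te^{-(t-t')}\mu(t')\dd t' .
\]
Thus $S(t,s)\delta_w$ is the Gaussian with centre $e^{-r}w+\zeta$ and variance $\sigma_r^2:=1-e^{-2r}$, where $r=t-s$. A solution $p$, of any sign, satisfies
\begin{equation}\label{eq:free}
p(t)=S(t,0)p(0)+\int_0^tN(s)\,S(t,s)(\delta_{V_R}-\delta_{V_F})\dd s .
\end{equation}
Averaging the two one-sided derivatives at $V_F$ gives, as in \cite{CGGS},
\begin{equation}\label{eq:volterra}
-\tfrac12N(t)=\p_v[S(t,0)p(0)](V_F)+\int_0^tk(t,s)N(s)\dd s,\qquad|k(t,s)|\le C(t-s)^{-1/2}.
\end{equation}
The bound on $k$ holds for $|\mu|\le A$, because the two centres are $V_R+O(r)$ and $V_F+O(r)$. Conversely, let $N$ be the continuous solution of \eqref{eq:volterra}. On $v>V_F$, the function \eqref{eq:free} has zero initial and Neumann data, so it vanishes there and solves the linear problem.

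\emph{The free evolution.}
The normalised derivatives $h_i$ of $e^{-v^2/2}$ form an orthonormal basis of $L^2(\R,\varphi)$, with $T_rh_i=e^{-ir}h_i$ and $h_i'=\sqrt{i+1}\,h_{i+1}$. Since $\binom{i+j}{j}x^i(1-x)^j\le1$ on $[0,1]$, we have
\[
\|\p_v^jT_rg\|\le\sqrt{j!}\,\sigma_r^{-j}\|g\| .
\]
As $|\zeta|\le A\sigma_r$, Taylor's series for the translation gives $\|\p_v^jS(t,s)g\|\le C\sigma_r^{-j}\|g\|$ for $j\le2$. We combine this with $\|g\|_\infty^2\le\|g\|\|g'\|$, and for $r\le1$ with $\p_vS=e^rS\p_v$ and $\|Sg\|_\infty\le e^r\|g\|_\infty$. The result is
\begin{equation}\label{eq:Sest}
\|S(t,s)g\|_X\le C(1+r^{-3/4})\|g\|,\qquad\|S(t,s)g\|_X\le C\|g\|_X .
\end{equation}
If $\int g=0$, both bounds gain a factor $e^{-r}$, since $\|T_{r-1}g\|\le e^{1-r}\|g\|$ for $r\ge1$.

\emph{The source term.}
The function $S(t,s)(\delta_{V_R}-\delta_{V_F})$ has zero integral, so its $X$ norm is at most $Ce^{-r}$ for $r\ge1$. For $r\le1$, its $X$ norm is $O(r^{-1})$, and its supremum and weighted $H^1$ norms are $O(r^{-3/4})$. The derivative of the Gaussian issued from $w\in\{V_R,V_F\}$ is bounded by
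\[
C(|v-w|+r)\,r^{-3/2}e^{-|v-w|^2/(Cr)},
\]
whose integral over $r\in(0,1)$ is bounded uniformly in $v$. Therefore the integral in \eqref{eq:free} has $X$ norm at most
\begin{equation}\label{eq:layerpot}
C\sup_{s\le t}e^{-(t-s)/2}|N(s)| .
\end{equation}
Together with \eqref{eq:Sest}, this proves part 1.

\emph{The semigroup.}
Let $\mu\equiv c$ and $p(0)=g\in X$, with $\int g=0$. By \eqref{eq:volterra}, \eqref{eq:Sest} and Gronwall's lemma,
\[
|N(t)|\le C\min\{\|g\|_X,\ t^{-3/4}\|g\|\},\qquad0<t\le1 .
\]
In \eqref{eq:free}, use the bound $O(r^{-1})$ for $s\le t/2$ and \eqref{eq:layerpot} for $s\ge t/2$. This gives both estimates of part 2 for $t\le1$.

Let $X_c$ be the space $X$ with weight $e^{(v-c)^2/2}$. Changing the weight amounts to a further bounded translation, so the same calculation at $t=1$ gives $\|p(1)\|_{X_c}\le C\|g\|$. By \cite[Proposition 2.3]{local}, there are $C,\lambda>0$ such that $\|e^{tL_c}u\|_{X_c}\le Ce^{-\lambda t}\|u\|_{X_c}$ for all $u\in X_c$ with zero integral. We may assume $\lambda\le1/2$. Hence $|N(t)|\le Ce^{-\lambda t}\|g\|$ for $t\ge1$. Formula \eqref{eq:free}, started at time $1$, together with \eqref{eq:Sest} and \eqref{eq:layerpot} gives $\|p(t)\|_X\le Ce^{-\lambda t}\|g\|$ for $t\ge1$. We finish by decreasing $\lambda$ and extending the second estimate to $L^2(\varphi)$ by density.
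\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
We use the following standard fact. If a density $\omega$ on $(0,\infty)$ has nondecreasing hazard rate $\omega(x)/\int_x^\infty\omega$, then its mean residual life is nonincreasing. In particular $\int_x^\infty(y-x)\omega(y)\dd y\le\langle x\rangle\int_x^\infty\omega$, where $\langle x\rangle$ is the mean. Integration in $x$ gives $\langle x^2\rangle\le2\langle x\rangle^2$. The hazard rate is nondecreasing wherever $\omega$ is nondecreasing, and on any half-line $[x_0,\infty)$ where $\omega$ is log-concave.

\emph{Part 1.}
Let $\omega(x)$ be the integrand in \eqref{eq:J}. Then
\[
(\log\omega)'(0)=V_M-c,\qquad(\log\omega)''=-1+\frac{\ell^2}4\Big(\frac1{z^2}-\frac1{\sinh^2z}\Big),\quad z=\frac{\ell x}2 .
\]
The bracket decreases from $1/3$ to $0$, by Lazarevi\'c's inequality $\sinh^3z>z^3\cosh z$. So $\omega$ is log-concave if $\ell^2\le12$. If $c\le V_R$, it is increasing up to a point beyond which it is log-concave. In both cases $JJ''\le2J'^2$, that is, $\Phi''\ge0$. Convexity is strict because $\Phi$ is analytic and not affine.

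\emph{Part 2.}
We have $\p_c\log\pi_c(v)=\Phi'(c)/\Phi(c)-\langle w-v\rangle$, where $w$ has density proportional to $e^{(w-c)^2/2}$ on $[\max(v,V_R),V_F]$. For $c\le V_R$ this density is increasing, so $\langle w-v\rangle$ is nonincreasing in $v$. Thus $\p_c\int(v-y)_+\pi_c$ is the covariance of two nondecreasing functions, which is nonnegative.

\emph{Part 3.}
Let $r(y)$ be the mean of the log-concave density proportional to $e^{-x^2/2-yx}$ on $(0,\infty)$. Then $-r'$ is its variance, so $-r'\le r^2$ and $1/r(y)\le\sqrt{\pi/2}+y$ for $y\ge0$. Since $(e^{\ell x}-1)/x$ is increasing, for $c\ge V_R\ge\sqrt{\pi/2}$ we get
\[
-J'(c)/J(c)\ge r(c-V_R)\ge1/c .
\]
So $cJ(c)$ is nonincreasing on $[V_R,\infty)$.

From now on $(V_R,V_F)=(1,2)$. Expanding the exponentials in \eqref{eq:J},
\[
J(c)=\sum_{i\ge0}a_i\,\frac{(2-c)^{i+1}-(1-c)^{i+1}}{(i+1)!},\qquad a_0=\sqrt{\pi/2},\quad a_1=1,\quad a_{i+1}=i\,a_{i-1}.
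\]
This gives, with errors below $10^{-3}$,
\[
J(0.85)=2.470,\quad J'(0.85)=-2.830,\quad J(1)=2.093,\quad J'(1)=-2.224,\quad J(2)=0.902 .
\]
The derivative of $cJ(c)$ has the sign of $\Phi-c\Phi'$, which decreases for $c>0$ by part 1. It is positive at $0.85$ and negative at $1$. Hence $cJ(c)$ increases up to a point $c_e\in(0.85,1)$ and decreases afterwards.

\emph{Part 4.}
Write $N:=\Phi(c)$ and $E:=\int v\pi_c=c-N$. By \eqref{eq:weak} with $\phi=v^2$, the variance of $\pi_c$ is $1-N(\frac32-E)$. Hence
\begin{equation}\label{eq:var}
E\ge\tfrac32-\tfrac1N .
\end{equation}
Since $E\le2$, we get $cJ(c)=1+E/N\to1$ as $c\to\infty$. So for $1<b\le b_e$ the largest equilibrium has $c\ge c_e$, and $b-1=E/N$. Condition \eqref{eq:P} becomes
\begin{equation}\label{eq:PP}
E\Big(1+\frac1N\Big)>\frac32+Y,\qquad Y:=\max_x\int\Big(\varsigma(v+x)-\frac32\Big)\pi_c\dd v .
\end{equation}

We first bound $Y$. The density $\pi_c$ has a concave corner at $V_R$, and $\pi_c''=-\pi_c<0$ at its other critical points. It is therefore unimodal, with a mode $a\le2$, and $\int|v-a||\pi_c'|=1$. Let $\omega_k:=2\pi k$ and $z_k:=\int e^{-i\omega_kv}\pi_c$ for $k\ne0$. Using \eqref{eq:weak} and then integrating by parts,
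\[
|\omega_k+i(c-a)|\,|z_k|=\Big|\int(v-a)e^{-i\omega_kv}\pi_c\Big|\le\frac2{|\omega_k|}.
\]
The Fourier coefficients of $\varsigma-\frac32$ have modulus $1/|\omega_k|$, so $Y\le\sum_{k\ne0}|z_k|/|\omega_k|$. We obtain
\[
Y\le\sum_{k\ne0}\frac2{|\omega_k|^3}<0.02,\qquad\text{and}\qquad Y\le\frac1{6(c-2)}\quad\text{if }c>2 .
\]

It remains to check \eqref{eq:PP} in four ranges.
\begin{itemize}
\item $c_e\le c\le1$. Here $b\ge J(1)>2.09$ and $N>1/J(0.85)>0.4$. The left hand side equals $(b-1)(N+1)>1.52$.
\item $c\ge1$ and $N\le\frac52$. By part 1, $E$ is a concave function of $N$. We know that $E=1-N$ at $N=\Phi(1)<0.48$, that $E>\frac89$ at $N=\frac{10}9$ because $J(2)>0.9$, and that $E\ge1.1$ at $N=\frac52$ by \eqref{eq:var}. Hence $E\ge0.24+0.58N$ up to $N=\frac{10}9$, and $E\ge0.72+0.15N$ afterwards. In both cases we conclude with $(A+BN)(1+1/N)\ge(\sqrt A+\sqrt B)^2>1.52$.
\item $\frac52\le N\le10$. By \eqref{eq:var}, $E(1+1/N)-\frac32\ge(N-2)/(2N^2)\ge0.04$.
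\item $N\ge10$. The same lower bound is at least $0.4/N$, while $c\ge N$ gives $Y\le1/(4.8N)$.\qedhere
\end{itemize}
\end{proof}

\end{document}
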